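# Sharp Limits on Estimating the Null Proportion using Bayes Factors Alone, in Sparse Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The EBF procedure of Wen (2013) bounds the proportion of true null hypotheses using only the fact that a Bayes factor has null mean one. The companion QBF procedure needs null quantiles, and was observed to be tighter. We determine how much of this gap can be closed by better estimators, better priors, or several Bayes factors per test. For $m$ independent $z$-tests, we consider lower confidence bounds on the number of non-null tests that are valid whenever the reported Bayes factors have null mean one. We compare them with the number that quantiles certify, in the worst case over Gaussian mixtures that may vary with $m$.

With a fixed number $K$ of arbitrary Bayes factors (e-values) per test, the smallest possible undercount factor is $m^{1/(2K+2)+o(1)}$. If the Bayes factors come from priors on the effect size, it is $m^{\delta_K+o(1)}$, where $\delta_1=1/\sqrt8$, $\delta_2=3/10$, and $\delta_K$ decreases to $(\sqrt2-1)/2$. Thus no number of priors removes the polynomial loss. A finite-sample correction of the EBF procedure attains the exponent for every $K$.

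## 1 Introduction

In expression quantitative trait loci (eQTL) mapping, a Bayes factor is often cheap to evaluate, while its null distribution requires many permutations. Wen (2013) therefore proposed to control the false discovery rate by combining Bayes factors with an upper bound $\hat\pi_0$ on the null proportion. The resulting posterior odds equal the Bayes factor times $(1-\hat\pi_0)/\hat\pi_0$. When signals are rare, undercounting them by some factor deflates all posterior odds by about that factor.

Wen gave two estimators. The EBF procedure finds the largest set of tests whose average Bayes factor is below one, and needs no permutations. The QBF procedure counts the tests below a null quantile, as in Storey (2002). EBF was the more conservative throughout Wen's simulations. This could be a defect of the estimator, of the prior, or of the mean-one property itself.

Statistics with null mean at most one are now called e-values (Vovk and Wang, 2021). They support FDR control (Wang and Ramdas, 2022) and confidence bounds on the number of true discoveries (Vovk and Wang, 2020, 2023). The closest work to ours is Cho, Lindon and Kallus (2026). They show that clipped sums of e-values come arbitrarily close to the best bound identified by the distribution of those e-values. This is related to the trimming bounds of Horowitz and Manski (1995). When the null distribution is known, the problem is treated by Meinshausen and Rice (2006) and Cai, Jin and Low (2007).

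The sharpness result for e-values takes the e-values as given. It leaves open whether a well-designed Bayes factor could carry as much information about $\pi_0$ as a $p$-value. One might expect so, since a $p$-value can be converted to an e-value of size $1/p$ up to logarithmic factors.

We prove that every design with a fixed number of Bayes factors loses a power of $m$ on some sparse Gaussian mixture, and we find the best possible power. For Bayes factors obtained from effect-size priors, a polynomial loss remains however many priors are used. To our knowledge, these are the first lower bounds for this problem that range over both the estimator and the choice of e-values.

Section 2 defines the problem. Section 3 gives the lower bounds and a procedure that matches them. Section 4 treats the Bayes factors in common use, and Section 5 discusses the scope of the results. Proofs are in the appendix.

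## 2 Notation and Setup

The $z$-statistics $Y_1,\dots,Y_m$ are independent draws from
$$F=\pi_0\,{\rm N}(0,1)+(1-\pi_0)\int {\rm N}(\theta,1)\,H(d\theta),\tag{2.1}$$
where the effect distribution $H$ is arbitrary. The target is $N=m(1-\pi_0)$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, ${\rm E}_0$ for expectation under ${\rm N}(0,1)$, and $\|f\|^2={\rm E}_0f^2$. Limits are taken as $m\to\infty$. Mixtures, Bayes factors and estimators may all depend on $m$. The letter $c$ denotes positive constants that do not.

A *Bayes factor* is a function $S\ge0$ with ${\rm E}_0S(Y)=1$. It compares the alternative density $S\varphi$ with the null. We call it *Gaussian* if
$$S(y)=\int e^{\theta y-\theta^2/2}\,G(d\theta)$$
for some prior $G$, which need not equal $H$. Each test reports $K$ Bayes factors $S_1(Y_i),\dots,S_K(Y_i)$.

Fix $\alpha\in(0,1)$. A possibly randomized function $\hat N\ge0$ of the reports is a *mean-based bound* if
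$$\Pr\{\hat N>m(1-\pi_0)\}\le\alpha\tag{2.2}$$
whenever the reports are i.i.d. from $\pi_0Q_0+(1-\pi_0)Q_1$. Here $\pi_0\in[0,1]$ is arbitrary, and $Q_0,Q_1$ are any distributions on $[0,\infty)^K$ such that each coordinate has mean at most one under $Q_0$.

Requiring the means to equal one gives the same class of bounds. Indeed, any deficit in the means can be supplied by a distant atom of arbitrarily small probability. The estimator may be tailored to $S_1,\dots,S_K$, but its validity must rest on their means alone.

For the benchmark, let $p=2\bar\Phi(|Y|)$ and
$$X(u)=m\{\Pr\nolimits_F(p\le u)-u\}.$$
The density of $p$ under effect $\theta$ is $e^{-\theta^2/2}\cosh\{\theta\bar\Phi^{-1}(p/2)\}$, which is non-increasing. Hence $X$ is concave and non-negative, with $X(0)=X(1)=0$.

The QBF procedure at quantile $1-u$ estimates $N$ by $(\#\{i:p_i\le u\}-mu)/(1-u)$. For $u\le1/2$, its mean is within a factor two of $X(u)$, and its null standard deviation is of order $\sqrt{mu}$. We therefore define the count certified by quantiles as
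$$N^*=\max\{X(u):\ 1/m\le u\le 1/2,\ \ X(u)\ge\sqrt{mu}\,\log^2m\},\tag{2.3}$$
with $N^*=0$ if no $u$ qualifies. The *undercount factor* of $\hat N$ is
$$U=\frac{N^*}{\hat N\vee1}.$$

## 3 Limits of Mean-based Estimation of $\pi_0$

### 3.1 General Approach

A mean-based bound must allow for every null distribution with admissible means. We construct one that absorbs most of the signal. The signal shifts the means, and we offset the shift in two ways: by a perturbation too small to detect, and by declaring a small part of the data non-null.

**LEMMA 1.** *Let $f,g,h\ge0$ have finite null means, with ${\rm E}_0f\ge1$ and $g\ge1/2$. Suppose that ${\rm E}_0[g(S_k-1)]\le0$ for every $k$. If $F$ has density proportional to $f\varphi$, then every mean-based bound satisfies*
$$\Pr\nolimits_F(\hat N>2m\,{\rm E}_0h)\le\alpha+\sqrt{2m}\,\|f-g-h\|.$$

This is a form of Le Cam's two-point argument; see appendix A. We apply it to mixtures near the detection boundary of Ingster (1997) and Donoho and Jin (2004). There, the evidence for effects of size $\mu$ comes from observations with $|Y|$ near $2\mu$.

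### 3.2 Lower Bounds on the Undercount

#### 3.2.1 Unrestricted Bayes Factors

**PROPOSITION 1.** *Fix $K\ge1$ and $0<\delta<1/(2K+2)$. For any $K$ Bayes factors and any mean-based bound, there are mixtures $F_m$ of the form (2.1), with at most $K+1$ absolute effect sizes, such that*
$$\Pr\nolimits_{F_m}(U>m^\delta)\ge1-\alpha-o(1).\tag{3.1}$$

The proof, in appendix B, uses $K+1$ kinds of signal. Their contributions to the $K$ means are linearly dependent, a familiar device in information-based complexity. We show that one kind can be cancelled by undetectable amounts of the more common kinds, together with rarer kinds that add little to the count. The null density so constructed is uniformly within a factor $1+o(1)$ of $\varphi$, and all $K$ means remain exactly one.

#### 3.2.2 Gaussian Bayes Factors

A Gaussian Bayes factor that is sensitive near $2\mu$ must keep growing beyond that point. Part of its null mean then comes from very rare observations, and removing a few of them cancels a large signal. The exchange rate is given by
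$$\chi(\nu)=\tfrac12\left(1-\sqrt{1-4\nu^2}\right),\qquad 0\le\nu\le\tfrac12,$$
with $\chi(\nu)=1/2$ for $\nu>1/2$. For $\delta>0$, define
$$\nu_1=\delta,\qquad \nu_{k+1}=\delta+\chi(\nu_k).\tag{3.2}$$
Each $\nu_k$ is continuous and strictly increasing in $\delta$. Let $\delta_K$ be the value for which $\nu_{K+1}=1/2$. For $\delta\le\delta_K$, induction gives $\nu_1<\dots<\nu_{K+1}\le1/2$. Also let
$$\delta_\infty=\max_{0\le\nu\le1/2}\{\nu-\chi(\nu)\}=\frac{\sqrt2-1}{2},$$
where the maximum is attained at $\nu=1/\sqrt8$.

If $\delta\le\delta_\infty$, the sequence (3.2) never exceeds $1/\sqrt8$. Otherwise it grows by at least $\delta-\delta_\infty$ at each step until it reaches $1/2$. Thus $\delta_\infty<\delta_K\le\delta_\infty+1/(2K)$.

**PROPOSITION 2.** *Suppose that all reported Bayes factors are Gaussian, with arbitrary priors. For every mean-based bound, (3.1) holds for some mixtures $F_m$ with a single absolute effect size, in each of the following cases:*

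1. *$K$ is fixed and $0<\delta<\delta_K$;*
2. *$K$ depends on $m$ in any way and $0<\delta<\delta_\infty$.*

The proof rests on an inequality between three tail regions that holds for all priors at once. It is given in appendix C.

### 3.3 A Corrected EBF Procedure

Suppose that EBF retains the $d_0$ smallest of $m$ Bayes factors, with $0<d_0<m$. Its count $m-d_0$ is within one of
$$\sup_{\lambda>0}\sum_i\min\{\lambda(S(Y_i)-1),1\}.$$
To see this, note that the sum never exceeds $m-d_0$. It is at least $m-d_0-1$ when $1+1/\lambda$ is the smallest discarded value. This clipped sum is also the form used by Cho, Lindon and Kallus (2026).

We add a penalty for sampling error. Let $J=\lceil\log_2m\rceil$, $\Lambda=\log(KJ^2/\alpha)$ and $V_i^{k,\lambda}=\min\{\lambda(S_k(Y_i)-1),1\}$. Define
$$\hat N=\max_{k,\lambda,\eta}\left[\sum_{i=1}^m\left\{V_i^{k,\lambda}-\eta\,(V_i^{k,\lambda})^2\right\}-\frac\Lambda\eta\right]_+,\tag{3.3}$$
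where $1\le k\le K$ and $\lambda,\eta\in\{2^{-1},\dots,2^{-J}\}$.

**PROPOSITION 3.** *For every $m\ge2$, (3.3) is a mean-based bound. Consider either of the following choices.*

1. *Let $1\le K\le\log m$ and $\delta=1/(2K+2)$. Take $S_k$ proportional to $\max(p,\,m^{2k\delta-1})^{-1/2}$.*
2. *Let $K$ be fixed and $\delta=\delta_K$. Take $S_k$ Gaussian, with prior ${\rm N}(0,1)$ conditioned on $\theta^2\le(1/2-\nu_k)\log m$, where $\nu_k$ is given by (3.2).*

*Then, for every sequence of mixtures $F_m$ of the form (2.1),*
$$\Pr\nolimits_{F_m}(U\le m^\delta\log^2m)\to1.$$

The proof is in appendix D. The transformation $p^{-1/2}$ appears in Shafer (2021) and, for sparse detection, in Hu et al. (2023). Here the truncation points determine the exponent. Taking $K=\lfloor\log m\rfloor$ in case 1 confirms that the benchmark $N^*$ can be attained from $p$-values, up to logarithmic factors.

The constant $\delta_\infty$ also answers a question in which the raw data are available. Call a distribution *1-sub-Gaussian* if ${\rm E}e^{\theta Y}\le e^{\theta^2/2}$ for all $\theta$.

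**COROLLARY 1.** *Consider bounds computed from $Y_1,\dots,Y_m$ that satisfy (2.2) for every 1-sub-Gaussian null and every alternative. For $0<\delta<\delta_\infty$, each such bound satisfies (3.1) for some mixtures (2.1). For $\delta>\delta_\infty$, some such bound has $\Pr_{F_m}(U\le m^\delta)\to1$ for every sequence of mixtures (2.1).*

See appendix E for the proof.

### 3.4 Comparison of the Two Classes

Propositions 1–3 give the following optimal exponents.

| Bayes factors per test | 1 | 2 | 3 | $K\to\infty$ |
|---|---|---|---|---|
| Unrestricted | $1/4$ | $1/6$ | $1/8$ | $0$ |
| Gaussian | $1/\sqrt8\approx0.354$ | $3/10$ | $\approx0.273$ | $(\sqrt2-1)/2\approx0.207$ |

By this criterion, two unrestricted Bayes factors do better than any number of Gaussian ones.

The loss is specific to counting. With the single Bayes factor proportional to $\max(p,1/m)^{-1/2}$, the bound (3.3) is positive with probability tending to one whenever $N^*>0$ (appendix D).

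## 4 Application: Bayes Factors for eQTL Discovery

The Bayes factors of Proposition 3 are designed for estimating $\pi_0$. Those used for discovery place more of their null mean in the far tail, and can lose much more.

**PROPOSITION 4.** *Let $K=1$ and $0\le2a<b\le1$. Suppose that there are events $D_m$ with null probability at most $m^{-b}$ and ${\rm E}_0[S\,I(D_m)]\ge m^{-a-o(1)}$. Fix $1/2<\nu<(1+b)/2-a$. Let the effects be $\pm1$ with equal probability, and let $(1-\pi_0)/\pi_0=m^{\nu-1}$. Then $N^*\ge cm^\nu$, but every mean-based bound satisfies*
$$\Pr(\hat N=0)\ge1-\alpha-o(1).$$

The proof is in appendix F. We give two examples.

First, the standard single-variant Bayes factor uses a prior ${\rm N}(0,\sigma^2)$ on the mean of the $z$-statistic. For fixed $\sigma^2>1$, take $D_m=\{|Y|>\sqrt{2\log m}\}$, so that $b=1$ and $a=1/(1+\sigma^2)$. About $m^\nu$ signals then go entirely uncounted, for any $\nu$ between $1/2$ and $\sigma^2/(1+\sigma^2)$. Wen's simulation has 85 samples and effects with standard deviation 0.6. A matching prior has $\sigma^2\approx10$ at allele frequency 0.2, which gives an exponent of about 0.9.

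Second, Wen's Corollary 1 shows that EBF rejects any test whose Bayes factor exceeds $m$ divided by the FDR level. Suppose that this automatic rejection matches the Bonferroni cutoff to first order, so that $S\ge m$ whenever $|Y|>(1+o(1))\sqrt{2\log m}$. This event has null probability at most $1/m$ by Markov's inequality, and Proposition 4 applies with $b=1$ and $a=0$. Hence $m^\nu$ signals can go uncounted for every $\nu\in(1/2,1)$.

## 5 Discussion

After a correction for sampling error, and with suitable Bayes factors, the EBF procedure attains the best worst-case exponent available to any mean-based bound. Further gains must come from more statistics per test or from other information about the null distribution, such as the quantiles that QBF obtains by permutation. Adding effect-size priors lowers the exponent only to $(\sqrt2-1)/2$.

Our validity requirement is uniform over null distributions, which is stronger than convergence under each fixed distribution. The least favorable mixtures have $\pi_0\to1$, so the results do not quantify the gap at a fixed $\pi_0$. We have also determined only exponents. The remaining factors can be substantial when $m$ is in the tens of thousands, and finding their exact order is open.

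## Appendix

We use $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$, and $\bar\Phi(t)\ge c\,e^{-t^2/2}/t$ for $t\ge1/2$. Asymptotic inequalities are asserted for all large $m$.

### A Proof of Lemma 1

Let $q=g+h$, and let $Q$ have density proportional to $q\varphi$. Regard the normalized $g\varphi$ as its null component. All $S_k$ have mean at most one under this component, and the non-null proportion is ${\rm E}_0h/{\rm E}_0q\le2{\rm E}_0h$. Therefore $\Pr_Q(\hat N>2m{\rm E}_0h)\le\alpha$.

The Hellinger affinity $\rho$ between $F$ and $Q$ is the cosine of the angle between $\sqrt f$ and $\sqrt q$. Since $\|\sqrt f\|\ge1$ and $q\ge1/2$,
$$1-\rho^2\le\|\sqrt f-\sqrt q\|^2\le2\|f-q\|^2.$$
The total variation distance between the $m$-fold products is at most $(1-\rho^{2m})^{1/2}\le\{m(1-\rho^2)\}^{1/2}$. ∎

### B Proof of Proposition 1

For fixed $\nu\in(0,1/2)$, put $\mu=\{(1/2-\nu)\log m\}^{1/2}$ and $W=(\log m)^{1/4}$. Define
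$$\ell_\nu(y)=\frac{\log^3m}{\sqrt m}\,e^{-\mu^2}\cosh(\mu y),\qquad \bar\ell_\nu(y)=\ell_\nu(y)\,I(2\mu-W<|y|\le2\mu+W).$$

**LEMMA 2.**

1. *$\sqrt m\|\ell_\nu\|\le\sqrt2\log^3m$, and $\sqrt m\|\ell_\nu-\bar\ell_\nu\|$ tends to zero faster than every power of $1/\log m$.*
2. *$\sup\bar\ell_\nu\le m^{-\nu+o(1)}$ and $m{\rm E}_0\bar\ell_\nu\le m^{\nu+o(1)}$.*
3. *Suppose that $f-1-\ell_\nu$ is a non-negative combination of functions $\cosh(\theta y)$, and that ${\rm E}_0f\le2$. Then the normalized $f\varphi$ is a mixture (2.1) with $N^*\ge m^\nu$.*

*Proof.* We have $\ell_\nu(y)^2\varphi(y)\le m^{-1}(\log m)^6\varphi(|y|-2\mu)$. Integration gives the first bound in part 1, and also
$$m\|\ell_\nu-\bar\ell_\nu\|^2\le2(\log m)^6e^{-W^2/2}.$$

For part 2, note that $\mu W=o(\log m)$ and $\ell_\nu(2\mu+W)\le m^{-\nu}e^{\mu W}\log^3m$. The support of $\bar\ell_\nu$ has null probability at most $e^{-(2\mu-W)^2/2}=m^{2\nu-1+o(1)}$.

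For part 3, $\ell_\nu\varphi$ is $w$ times the density of $\frac12{\rm N}(\mu,1)+\frac12{\rm N}(-\mu,1)$, where $w=m^{-1/2}e^{-\mu^2/2}\log^3m$. Take $u=2\bar\Phi(2\mu)$, so that $1\le mu\le m^{2\nu}$. Every mixture component contributes a non-negative amount to $X(u)$. Hence
$$X(u)\ge\tfrac12mw\{\bar\Phi(\mu)-u\}\ge c\,m^\nu(\log m)^{5/2},$$
and $u$ qualifies in (2.3). ∎

Choose $d$ with $\delta<d<1/(2K+2)$. For $i=1,\dots,K+1$, write $\ell_i$ and $\bar\ell_i$ for the functions with $\nu=id$. The $K+1$ vectors
$$v_i=\big({\rm E}_0[\bar\ell_i(S_k-1)]\big)_{k\le K}\in\mathbb R^K$$
satisfy a non-trivial relation $\sum_it_iv_i=0$.

Let $R=\log^4m$. Choose $j$ to maximize $R^j|t_j|$, and rescale the relation so that $t_j=1$. Then $|t_i|\le1/R$ for $i>j$, and $|t_i|\le R^K$ for $i<j$. Set
$$f=1+\ell_j+R^K\sum_{i<j}\ell_i,\qquad g=1+\sum_it_i\bar\ell_i,\qquad h=\sum_{i<j}(R^K-t_i)\bar\ell_i.$$
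We have $h\ge0$ and $1\le{\rm E}_0f\to1$. By Lemma 2(2), $g\to1$ uniformly. The linear relation gives ${\rm E}_0[g(S_k-1)]=0$ for every $k$. Moreover,
$$f-g-h=(\ell_j-\bar\ell_j)+R^K\sum_{i<j}(\ell_i-\bar\ell_i)-\sum_{i>j}t_i\bar\ell_i,$$
which has norm $o(m^{-1/2})$ by Lemma 2(1).

Lemma 2(2) gives $2m{\rm E}_0h\le m^{(j-1)d+o(1)}$. By Lemma 1, $\hat N\vee1\le m^{(j-1)d+o(1)}$ with probability at least $1-\alpha-o(1)$. Since $N^*\ge m^{jd}$ by Lemma 2(3), on this event $U\ge m^{d-o(1)}>m^\delta$. All estimates are uniform over the finitely many values of $j$. ∎

### C Proof of Proposition 2

For a Bayes factor $S$ and a bounded function $\psi$, write $\Gamma_S(\psi)={\rm E}_0[\psi(S-1)]$. For $x\in(0,1)$, let
$$I_x(y)=I\big(|y|>x\sqrt{2\log m}\big),\qquad e_x=m^{(x^2-1)/2}I_x.$$
Then $0\le e_x\le1$, $\|e_x\|\le m^{-1/2}$ and ${\rm E}_0I_x\le m^{-x^2}$.

**LEMMA 3.** *Fix $\nu\in(0,1/2)$ and $\zeta>0$, and put $x=\sqrt{1-2\nu}$. The following statements hold uniformly over Gaussian Bayes factors $S$.*

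1. *$\Gamma_S(I_t)\ge0$ for all $t\in(0,1)$, and $\Gamma_S(\bar\ell_\nu)\le m^{o(1)}\Gamma_S(e_x)$.*
2. *There are $0<x'<x<r<1$ and $\epsilon>0$, depending only on $\nu$ and $\zeta$, such that $1-r^2<\chi(\nu)+\zeta$ and*
$$\Gamma_S(e_x)\le m^{-2\epsilon}\,\Gamma_S(e_{x'}+I_r).$$

*Proof.* The inequalities are linear in the prior, and the functions involved are even. It suffices to prove them uniformly for point priors at $\theta>0$, since all terms vanish at $\theta=0$. For such a prior, the value of $\Gamma_S$ at $I(|y|>t)$ is
$$\kappa(t)=\bar\Phi(t-\theta)+\bar\Phi(t+\theta)-2\bar\Phi(t)=\int_0^\theta\varphi(t-s)(1-e^{-2st})\,ds\ge0.$$
For $t\ge1$, uniformly in $\theta$,
$$\kappa(t)=\min(1,\theta^2)\exp\{-\tfrac12(t-\theta)_+^2+O(t)\}.\tag{C.1}$$
For $\theta\le1$, this follows from $\varphi(t-s)=e^{-t^2/2+O(t)}$ and $s/2\le1-e^{-2st}\le2st$. For $\theta>1$, the upper bound follows from $\kappa(t)\le\bar\Phi(t-\theta)$. The lower bound follows by integrating over the interval of length $1/2$ that ends at $\min(\theta,t)$.

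*Part 1.* As a function of $|y|$, $\bar\ell_\nu$ rises by a total of $\sup\bar\ell_\nu$ within $[2\mu-W,2\mu+W]$ and then drops to zero. Since $\kappa\ge0$,
$$\Gamma_S(\bar\ell_\nu)\le(\sup\bar\ell_\nu)\sup_{|t-2\mu|\le W}\kappa(t)\le m^{-\nu+o(1)}\kappa(2\mu),$$
by Lemma 2(2) and (C.1). As $2\mu=x\sqrt{2\log m}$, we have $\Gamma_S(e_x)=m^{-\nu}\kappa(2\mu)$.

*Part 2.* Put $s=\theta/\sqrt{2\log m}$. By (C.1), apart from the common factor $\min(1,\theta^2)$ and factors $m^{o(1)}$, the quantities $\Gamma_S(e_x)$ and $\Gamma_S(I_r)$ are powers of $m$. Their exponents are, respectively,
$$A_x(s)=\tfrac12(x^2-1)-(x-s)_+^2\qquad\text{and}\qquad-(r-s)_+^2.$$

Write $\chi=\chi(\nu)$. Since $\nu^2=\chi(1-\chi)$, we have $x=\sqrt{1-\chi}-\sqrt\chi$. Choose $r\in(x,\sqrt{1-\chi})$ with $1-r^2<\chi+\zeta$. Then $r^2+(r-x)^2<1$.

The function $D(s)=-(r-s)_+^2-A_x(s)$ is continuous and non-decreasing, and
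$$D(x/2)=\tfrac12\{1-r^2-(r-x)^2\}>0.$$
Choose $x'\in(0,x)$ with $D(x'/2)>0$. For $s\ge x'/2$, the exponent of $I_r$ exceeds that of $e_x$ by at least $D(x'/2)$. For $s\le x'/2$,
$$A_{x'}(s)-A_x(s)=(x-x')\{\tfrac12(x+x')-2s\}\ge\tfrac12(x-x')^2.$$
The claim follows with $3\epsilon=\min\{D(x'/2),(x-x')^2/2\}$. ∎

*Case 2 of the proposition.* Apply Lemma 3 with $\nu=1/\sqrt8$ and $0<\zeta<\delta_\infty-\delta$. Set
$$f=1+\ell_\nu,\qquad g=1+\bar\ell_\nu-m^{-\epsilon}(e_{x'}+I_r),\qquad h=m^{-\epsilon}I_r.\tag{C.2}$$
Then $g\ge1/2$, and $\Gamma_S(g)\le0$ for every Gaussian Bayes factor. The function $f-g-h=\ell_\nu-\bar\ell_\nu+m^{-\epsilon}e_{x'}$ has norm $o(m^{-1/2})$. Also $2m{\rm E}_0h\le m^{\chi(\nu)+\zeta}$ and $N^*\ge m^\nu$. By Lemma 1, $U\ge m^{\delta_\infty-\zeta}>m^\delta$ with probability at least $1-\alpha-o(1)$.

*Case 1 of the proposition.* Choose $\delta<d<\delta_K$ and $0<\zeta<d-\delta$. Run the recursion (3.2) with $d$ in place of $\delta$, obtaining $\nu_1<\dots<\nu_{K+1}<1/2$. Lemma 3 supplies $x_i,x_i',r_i$ for each $\nu_i$, and we may take a common $\epsilon$. Let $R=m^{\epsilon/K}$, and write $\Gamma_k=\Gamma_{S_k}$.

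For each $k$, choose an index $i(k)$ that maximizes $R^{-i}\Gamma_k(e_{x_i})$. Some $j\in\{1,\dots,K+1\}$ differs from all $K$ chosen indices. Put
$$\xi=\sum_{i>j}e_{x_i}+\sum_{i<j}e_{x_i'},\qquad\psi=\sum_{i<j}I_{r_i}.$$

Fix $k$ and let $i=i(k)$. If $i>j$, then $\Gamma_k(e_{x_j})\le R^{-1}\Gamma_k(e_{x_i})$. If $i<j$, then Lemma 3(2) gives
$$\Gamma_k(e_{x_j})\le R^K\Gamma_k(e_{x_i})\le m^{-\epsilon}\Gamma_k(e_{x_i'}+I_{r_i}).$$
Every summand of $\xi+\psi$ has non-negative $\Gamma_k$. In both cases, therefore, $\Gamma_k(e_{x_j})\le R^{-1}\Gamma_k(\xi+\psi)$.

Now set
$$f=1+\ell_{\nu_j},\qquad g=1+\bar\ell_{\nu_j}-R^{-1/2}(\xi+\psi),\qquad h=R^{-1/2}\psi.$$
Lemma 3(1) gives $\Gamma_k(g)\le0$ for all $k$. We also have $g\ge1/2$, and $f-g-h=\ell_{\nu_j}-\bar\ell_{\nu_j}+R^{-1/2}\xi$ has norm $o(m^{-1/2})$.

If $j=1$, then $h=0$ and $\nu_j=d$. If $j>1$, then $2m{\rm E}_0h\le m^{\chi(\nu_{j-1})+\zeta}=m^{\nu_j-d+\zeta}$. In either case, Lemma 1 gives $\hat N\vee1\le m^{\nu_j-d+\zeta}$ with probability at least $1-\alpha-o(1)$. Since $N^*\ge m^{\nu_j}$, (3.1) follows. ∎

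### D Proof of Proposition 3

*Validity.* Fix $k,\lambda,\eta$ and write $V=V_i^{k,\lambda}$. Under any model allowed in (2.2), $V\le1$, and $V$ has non-positive mean under the null component. Thus ${\rm E}V\le N/m$. The inequality $e^{t-t^2}\le1+t$ for $t\ge-1/2$ (Cesa-Bianchi, Mansour and Stoltz, 2007) and independence give
$${\rm E}\exp\Big\{\eta\sum_iV_i-\eta^2\sum_iV_i^2-\eta N\Big\}\le1.$$
Each bracket in (3.3) therefore exceeds $N$ with probability at most $e^{-\Lambda}$. A union bound over the $KJ^2$ brackets proves (2.2).

For power, we use the identity
$$m({\rm E}_F-{\rm E}_0)\psi(p)=\int_0^1X\,d(-\psi)\ge0,\tag{D.1}$$
valid for bounded, continuous, non-increasing $\psi$.

**LEMMA 4.** *Let $K\le\log m$, and let one of the reported Bayes factors be $S=s(p)$, with $s$ continuous and non-increasing. Suppose that $2\le\tau=O(\sqrt m)$ and*
$${\rm E}_0S^2=O(\log m),\qquad{\rm E}_0(S-\tau)_+=O(m^{-1/2}),$$
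$$\Delta:=m({\rm E}_F-{\rm E}_0)(S\wedge\tau)\ge\sqrt m\log m.$$
*Then $\Pr_F\{\hat N\ge\Delta/(4\tau)\}\to1$.*

*Proof.* Choose $\lambda$ in the grid with $\tau\le1/\lambda\le2\tau$, and let $\tau'=1+1/\lambda$. Then $V=\lambda(S\wedge\tau'-1)$. Define $\Delta'$ as $\Delta$ with $\tau'$ in place of $\tau$. By (D.1), $\Delta'\ge\Delta$. Hence
$$M:=m{\rm E}_FV=\lambda\{\Delta'-m{\rm E}_0(S-\tau')_+\}=(1-o(1))\lambda\Delta'\ge c\log m.$$
Since $2V-V^2$ is non-increasing in $p$, (D.1) also gives
$$m{\rm E}_FV^2\le m\lambda^2{\rm E}_0S^2+2\lambda\Delta'=O(M^2/\log m).$$

We have $\Lambda=O(\log\log m)$ and $M\le m$, so the grid contains some $\eta\in[4\Lambda/M,\,8\Lambda/M]$. Chebyshev's inequality gives $\sum_iV_i=M(1+o_P(1))$, and Markov's inequality gives $\eta\sum_iV_i^2=o_P(M)$. Finally, $\Lambda/\eta\le M/4$. Thus $\hat N\ge(3/8-o_P(1))\Delta/\tau$. ∎

*A common reduction.* If $N^*\le m^\delta\log^2m$ there is nothing to prove, so assume otherwise. In each case below we specify $u_1<\dots<u_{K+1}=1$ with $u_1\le m^{2\delta-1}\le1/2$. Let $u^*$ attain (2.3), and put $u=\max(u^*,u_1)$. Concavity of $X$ gives
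$$X(u)\ge\tfrac12N^*\ge\tfrac12\sqrt{mu}\,\log^2m,$$
and also $X(v)\ge X(u)/4$ for $u\le v\le3/4$.

Choose $k$ with $u_k\le u\le u_{k+1}$, and write $S_k=s_k(p)$. For any $\tau\ge s_k(u)$, (D.1) yields
$$\Delta\ge\tfrac18N^*\{s_k(u)-s_k(3/4)\}.\tag{D.2}$$

*Case 1.* Let $u_k=m^{2k\delta-1}$, so that $s_k(p)=\max(p,u_k)^{-1/2}/(2-\sqrt{u_k})$. Take $\tau=2u_k^{-1/2}$. Then $S_k\le\tau$ and ${\rm E}_0S_k^2\le1+\log m$. By (D.2),
$$\Delta\ge cN^*u^{-1/2}\ge c\sqrt m\log^2m.$$
Lemma 4 gives $\hat N\ge cN^*(u_k/u)^{1/2}\ge cN^*m^{-\delta}$ with probability tending to one.

The same calculation with truncation point $1/m$ and $u=u^*$ proves the detection statement in Section 3.4.

*Case 2.* Let $a_k=\{2(1-2\nu_k)\log m\}^{1/2}$ and $u_k=2\bar\Phi(a_k)$. Completing the square gives, for $k\le K$,
$$S_k(y)=C_k\,e^{y^2/4}\int_{-a_k/2}^{a_k/2}e^{-(\theta-y/2)^2}d\theta,\qquad C_k\to(2\pi)^{-1/2}.\tag{D.3}$$
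This function is increasing in $|y|$, because the prior is symmetric. It satisfies $S_k(y)\ge ce^{y^2/4}$ for $|y|\le a_k$, and
$$S_k(y)\le\exp\{y^2/4-(|y|-a_k)_+^2/4\}\quad\text{for all }y.$$
In particular, ${\rm E}_0S_k^2=O(\sqrt{\log m})$.

Write $\chi_k=\chi(\nu_k)$ and $b_k=\{2(1-\chi_k)\log m\}^{1/2}$. As in Lemma 3, $b_k-a_k=(2\chi_k\log m)^{1/2}$. Hence $S_k(b_k)\le\tau:=m^{1/2-\chi_k}$, and
$${\rm E}_0(S_k-\tau)_+\le\int_{b_k}^\infty e^{-y^2/4-(y-a_k)^2/4}\,dy=O(m^{-1/2}).$$

Write $u=2\bar\Phi(z)$, so that $a_{k+1}\le z\le a_k$. By (D.3), $s_k(1/2)/s_k(3/4)$ converges to a constant greater than one. Therefore $s_k(u)-s_k(3/4)\ge c\,s_k(u)\ge ce^{z^2/4}$, and (D.2) gives $\Delta\ge cN^*e^{z^2/4}$.

Since $e^{z^2/4}\ge c(uz)^{-1/2}$, we have $\Delta\ge c\sqrt m(\log m)^{7/4}$, so Lemma 4 applies. Since also $e^{z^2/4}\ge m^{1/2-\nu_{k+1}}$, it gives
$$\hat N\ge cN^*m^{\chi_k-\nu_{k+1}}=cN^*m^{-\delta}$$
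with probability tending to one. ∎

### E Proof of Corollary 1

The function $g$ in (C.2) satisfies $\Gamma_S(g)\le0$ for every point prior. This says that the normalized $g\varphi$ is 1-sub-Gaussian. The proof of Lemma 1 therefore applies to the bounds in the corollary, and case 2 of appendix C gives the lower bound.

Conversely, every Gaussian Bayes factor has mean at most one under a 1-sub-Gaussian null. Proposition 3, with $K$ so large that $\delta_K<\delta$, gives the upper bound. ∎

### F Proof of Proposition 4

The data have density proportional to $f\varphi$, where $f=1+wL$, $w=m^{\nu-1}$ and $L(y)=e^{-1/2}\cosh y$. Thus $X(1/2)\ge cm^\nu$, and $u=1/2$ qualifies in (2.3) because $\nu>1/2$.

Let $\bar L=L\,I(|y|\le2\sqrt{\log m})$. Then $\sup\bar L=m^{o(1)}$ and $\|L-\bar L\|^2\le m^{-2+o(1)}$. Choose $0<\epsilon<(1+b)/2-a-\nu$, and set
$$g=1+w\bar L-m^{(b-1)/2-\epsilon}I(D_m),\qquad h=0.$$
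We have $g\ge1/2$ and $\|f-g\|=o(m^{-1/2})$. Furthermore,
$${\rm E}_0[g(S-1)]\le m^{\nu-1+o(1)}-m^{(b-1)/2-\epsilon}\big(m^{-a-o(1)}-m^{-b}\big)<0.$$
Lemma 1 gives $\Pr_F(\hat N>0)\le\alpha+o(1)$. ∎
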